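\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator*{\minimize}{minimize}
\newcommand{\inner}[2]{\big\langle #1,\, #2\big\rangle}
\newcommand{\offNorm}[1]{\|#1\|_{1,\textnormal{off}}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Lossi}{\bar{\mathcal{L}}}
\newcommand{\Ltheta}{\widetilde{\theta}}
\newcommand{\Lw}{\widetilde{w}}
\newcommand{\Lerr}{\widetilde{\Delta}}

\begin{document}

\title{A Short Proof of the Error Bounds for\\ High-dimensional Trimmed Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the problem of bounding the error of trimmed, structurally regularized
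M-estimators. Yang, Lozano and Aravkin showed that, under a curvature condition and an
incoherence condition, every local minimum is close to the true parameter, both in the
Euclidean norm and in the norm used for regularization. We give a shorter proof, for any
decomposable norm and any differentiable loss. It tracks a single scalar, the defect in the
triangle inequality between the true parameter and the error. Both bounds follow from one
inequality, with no cone condition and with neither bound used to prove the other. The
Euclidean bound is recovered exactly, and the second bound improves by a factor of four.
Neither constant can be reduced further under the same hypotheses.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study the estimation of a structured parameter in $\reals^p$ from $n$ observations, when
$p$ can be much larger than $n$ and some observations are corrupted. Regularization deals
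with the dimension, and trimming deals with the corruption by discarding the observations
that fit worst. The best known combination of the two is sparse Least Trimmed Squares
\citep{ACG13}, which adds an $\ell_1$ penalty to the estimator of \citet{Rou84}. Another is
the Trimmed Graphical Lasso \citep{YL15}. \citet{YLA18} placed such estimators in a common
framework. Their main result, Theorem~1, gives two deterministic error bounds for any local
minimum of the trimmed objective.

Their proof, written out for the $\ell_1$ norm, follows the scheme of \citet{NRWY12} and
\citet{LW15}. The error is split into its parts on and off the true support, and both parts
are carried through the optimality inequality to obtain the Euclidean bound. A second pass
extracts a cone-type inequality between the two parts, turns it into a comparison between
the two norms of the error, and substitutes the Euclidean bound. Later general treatments,
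which aim at oracle inequalities, also rely on a cone. \citet[Theorem~4.3]{BLT17} analyze
penalized least squares by cases, according to whether the error lies in the cone.
\citet[Theorem~2.1]{EvdG18} cover stationary points of non-convex losses through an
effective sparsity defined over a cone.

In this paper, we show that the two-part bookkeeping, the cone and the second pass can all be
removed from the proof. For a norm $\R$ and a true parameter $\theta^*$, consider the
\emph{triangle defect}
\begin{equation}\label{eq:defect}
  D(u) := \R(\theta^*) + \R(u) - \R(\theta^*+u).
\end{equation}
This function is $2$-Lipschitz, and decomposability says that it vanishes on a subspace.
These two facts replace the whole geometric part of the argument. Once they are combined
with the conditions on the loss, each error bound takes one line.

The original proof is already elementary, and the ingredients of ours have precedents.
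The closest is in inverse problems: \citet[Lemma~5.1]{BFH13} bound the same defect for the
$\ell_1$ norm, by splitting coordinates, in order to obtain a variational inequality.
\citet[Lemma~A.1]{BLT18} give a family of inequalities for sorted $\ell_1$ norms that
includes such a bound and produces the constants $3/2$ and $2$ below. Our use of local
minimality is the standard first-order condition, called the two point inequality by
\citet{EvdG18}. Absorbing the curvature tolerance through a side constraint is the device
of \citet{LW15}. Keeping the regularizer of the error on the left and completing a square
is familiar from the Lasso \citep[Section~6.2]{BvdG11}, and it accounts for the factor of
four. Our contribution is to organize the whole proof around the Lipschitz property of $D$,
and to show that nothing is lost in the constants.

Section~\ref{sec:setup} describes the estimators. Section~\ref{sec:gen} states the main
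theorem and its sharpness, followed by corollaries for low-rank matrices and Gaussian
graphical models. The proofs are given in the Appendix. That of the main theorem, in
Appendix~\ref{app:main}, relies on no lemma or cited result.

\section{The Framework of High-Dimensional Trimmed Estimation}\label{sec:setup}

\paragraph{Motivating Example 1: Linear Regression.}
Given pairs $(x_i,y_i)$, sparse Least Trimmed Squares minimizes an $\ell_1$ penalty plus the
sum of the $h$ smallest squared residuals. This sum is the minimum of
$\sum_i w_i(y_i-\langle x_i,\theta\rangle)^2$ over the weights in
\[
  \mathcal{W}_h := \{w\in[0,1]^n : \mathbf{1}^\top w = h\},
\]
so the estimator solves a joint problem in $w$ and $\theta$.

\paragraph{The general estimator.}
Let $Z_1,\dots,Z_n$ be the observations, with indices partitioned into a good set $G$ and a
corrupted set $B$. Let $\Lossi(\theta;Z)$ be a loss that is differentiable in $\theta$, not
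necessarily convex, and let $\R$ be a norm on $\reals^p$. For $\lambda,\rho>0$,
\citet{YLA18} consider
\begin{equation}\label{eq:general}
  \minimize_{w\in\mathcal{W}_h,\ \R(\theta)\le\rho}\
  f(w,\theta) := \Loss(\theta,w)+\lambda\R(\theta),
  \qquad
  \Loss(\theta,w) := \frac1h\sum_{i=1}^n w_i\,\Lossi(\theta;Z_i).
\end{equation}
As in their analysis, the true parameter is feasible, $\R(\theta^*)\le\rho$, and it lies in
a model space $\M$ over which $\R$ decomposes. We need decomposability only at $\theta^*$:
\begin{equation}\label{eq:decomp}
  \R(\theta^*+v) = \R(\theta^*)+\R(v) \qquad\text{for all } v\in\M^\perp .
\end{equation}
The dual norm and the compatibility constant are
\[
  \R^*(v) := \sup_{u\neq0}\frac{\langle u,v\rangle}{\R(u)},
  \qquad
  \Psi := \sup_{u\in\M\setminus\{0\}}\frac{\R(u)}{\|u\|_2},
\]
with $\Psi=0$ if $\M=\{0\}$. For the $\ell_1$ norm and a parameter with $k$ non-zero
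entries, $\M$ consists of the vectors supported on those entries, and $\Psi=\sqrt k$.

\paragraph{Motivating Example 2: Graphical Models.}
The Trimmed Graphical Lasso estimates a sparse precision matrix from vectors
$X^{(1)},\dots,X^{(n)}$ by solving
\begin{equation}\label{eq:tgl}
  \minimize_{w\in\mathcal{W}_h,\ \Theta\succ0,\ \|\Theta\|_1\le\rho}\
  \frac1h\sum_{i=1}^n w_i\Big((X^{(i)})^\top\Theta X^{(i)}-\log\det\Theta\Big)
  +\lambda\offNorm{\Theta}.
\end{equation}
Here $\|\cdot\|_1$ is the entrywise $\ell_1$ norm, and $\offNorm{\cdot}$ omits the diagonal.
Since this penalty is only a seminorm, we treat it separately in Section~\ref{sec:ggm}.

\section{Statistical Guarantees via the Triangle Defect}\label{sec:gen}

Following \citet{YLA18}, a feasible pair $(\Ltheta,\Lw)$ is a \emph{local minimum} of
\eqref{eq:general} if $\Ltheta$ locally minimizes $f(\Lw,\cdot)$ and $\Lw$ minimizes
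$f(\cdot,\Ltheta)$, each over its feasible set. Fix such a pair and put
$\Lerr:=\Ltheta-\theta^*$. Define the clean weights by $w_i^*:=\Lw_i$ for $i\in G$ and
$w_i^*:=0$ for $i\in B$.

The two conditions below involve a curvature $\kappa_l>0$ and tolerances
$\tau_1,\tau_2,\tau_3\ge0$, which may depend on $n$ and $p$.
\begin{description}
\item[(C-1) (Restricted strong convexity)]
\[
  \inner{\nabla_\theta\Loss(\Ltheta,w^*)-\nabla_\theta\Loss(\theta^*,w^*)}{\Lerr}
  \ \ge\ \kappa_l\|\Lerr\|_2^2-\tau_1\R(\Lerr)^2 .
\]
\item[(C-2) (Structural incoherence)]
\[
  \inner{\nabla_\theta\Loss(\Ltheta,\Lw)-\nabla_\theta\Loss(\Ltheta,w^*)}{\Lerr}
  \ \ge\ -\tau_2\|\Lerr\|_2-\tau_3\R(\Lerr) .
\]
\end{description}
These are the conditions of \citet{YLA18}, except that they state (C-1) for every possible
error, whereas it is needed only at $\Lerr$. We can now state the main result.

\begin{theorem}\label{thm:main}
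Suppose that $\theta^*$ is feasible and satisfies \eqref{eq:decomp}. Let $(\Ltheta,\Lw)$ be
\textbf{any} local minimum of \eqref{eq:general} for which \textnormal{(C-1)} and
\textnormal{(C-2)} hold, and suppose that
\begin{equation}\label{eq:lambda}
  \lambda\ \ge\ 4\max\Big\{\R^*\big(\nabla_\theta\Loss(\theta^*,w^*)\big),\
  2\rho\tau_1+\tau_3\Big\}.
\end{equation}
Then
\begin{equation}\label{eq:bounds}
  \|\Ltheta-\theta^*\|_2\le\frac1{\kappa_l}\Big(\frac{3\lambda\Psi}{2}+\tau_2\Big)
  \qquad\text{and}\qquad
  \R(\Ltheta-\theta^*)\le\frac{1}{2\lambda\kappa_l}\big(2\lambda\Psi+\tau_2\big)^2 .
\end{equation}
\end{theorem}

This contains Theorem~1 of \citet{YLA18}, which has the same first bound and has
$2/(\lambda\kappa_l)$ in place of $1/(2\lambda\kappa_l)$ in the second. The next result
shows that no further gain is available in this generality.

\begin{proposition}\label{prop:sharp}
Fix $\lambda,\kappa_l>0$, $\tau_2\ge0$ and an integer $k\ge1$. Consider the instances of
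\eqref{eq:general} with $\R=\|\cdot\|_1$ and $\Psi=\sqrt k$ that satisfy the hypotheses of
Theorem~\ref{thm:main}. Among them, the first bound in \eqref{eq:bounds} is attained for
every $p\ge k$, and the second is approached arbitrarily closely as $p\to\infty$.
\end{proposition}

\paragraph{Remarks.}
\citet{NRWY12} also allow nested subspaces $\M_0\subseteq\M$, with
$\R(u+v)=\R(u)+\R(v)$ required only for $u\in\M_0$ and $v\in\M^\perp$. If
$\theta^*\in\M_0$, then \eqref{eq:decomp} holds, so Theorem~\ref{thm:main} covers this case.
As in their work, $\Psi$ is then computed on the larger subspace. The bounds can fail if it
is computed on $\M_0$ (see the end of Appendix~\ref{app:sharp}).

All statements in this paper are deterministic. Verifying (C-1), (C-2) and
\eqref{eq:lambda} under a particular sampling model is a separate question, which we do not
take up.

\subsection{Statistical Guarantees under Trace-Norm Regularization}\label{sec:trace}

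The model space enters the proof only through the inequality $D(u)\le2\Psi\|u\|_2$. The
theorem therefore holds for any norm and any number $\Psi\ge0$ for which this inequality is
true. For the trace norm $\|\cdot\|_*$ at a matrix of rank $k$, the usual nested subspaces
give $\Psi\le\sqrt{2k}$, and a direct estimate of $D$ gives $\sqrt k$.

\begin{corollary}\label{cor:trace}
Consider \eqref{eq:general} over matrices, with $\R=\|\cdot\|_*$ and the Frobenius norm in
place of $\|\cdot\|_2$. Suppose that the true parameter $\Theta^*$ is feasible and has rank
at most $k$. Then any local minimum satisfying \textnormal{(C-1)}, \textnormal{(C-2)} and
\eqref{eq:lambda} obeys \eqref{eq:bounds} with $\Psi$ replaced by $\sqrt k$.
\end{corollary}

\subsection{Statistical Guarantees for Gaussian Graphical Models}\label{sec:ggm}

Leaving the diagonal unpenalized in \eqref{eq:tgl} does not affect the Lipschitz argument,
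and we obtain the following.

\begin{corollary}\label{cor:ggm}
Consider \eqref{eq:tgl}, and suppose that $\Theta^*$ is feasible and has at most $k$
non-zero off-diagonal entries. Take $\R=\|\cdot\|_1$, and use the Frobenius norm in place of
$\|\cdot\|_2$. Then any local minimum satisfying \textnormal{(C-1)}, \textnormal{(C-2)} and
\eqref{eq:lambda} obeys \eqref{eq:bounds} with $\Psi$ replaced by $\sqrt{k+p}$.
\end{corollary}

\section{Concluding Remarks}

We derived both error bounds for trimmed M-estimators from one inequality for the triangle
defect. The argument is no longer for a general decomposable norm than for the $\ell_1$
norm, and its constants are optimal under the stated conditions. A natural next step is to
estimate the defect for regularizers that do not decompose, since the rest of the proof
applies to them unchanged.

\newpage
\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

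Write $e:=\|\Lerr\|_2$, $r:=\R(\Lerr)$ and $d:=D(\Lerr)$, so that
$d-r=\R(\theta^*)-\R(\Ltheta)$.

By the triangle inequality, $D(u)-D(v)\le2\R(u-v)$, and by \eqref{eq:decomp}, $D$ vanishes
on $\M^\perp$. Let $\Pi$ be the orthogonal projection onto $\M$. Comparing $u=\Lerr$ with
$v=0$ and with $v=\Lerr-\Pi\Lerr$ gives
\begin{equation}\label{eq:lip}
  d\le2r \qquad\text{and}\qquad d\le2\R(\Pi\Lerr)\le2\Psi e .
\end{equation}

The point $\Ltheta-t\Lerr$ is feasible for $t\in[0,1]$. For small $t>0$, local minimality
and the convexity of $\R$ therefore give
$\Loss(\Ltheta,\Lw)-\Loss(\Ltheta-t\Lerr,\Lw)\le t\lambda(d-r)$. Divide by $t$, let
$t\downarrow0$, and then apply the sum of (C-1) and (C-2):
\[
  \lambda(d-r)\ \ge\ \inner{\nabla_\theta\Loss(\Ltheta,\Lw)}{\Lerr}
  \ \ge\ \kappa_l e^2-\tau_2e
  -\Big[\R^*\big(\nabla_\theta\Loss(\theta^*,w^*)\big)+\tau_1r+\tau_3\Big]r .
\]
Since $r\le2\rho$, the bracket is at most $\lambda/2$ by \eqref{eq:lambda}. Hence
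\begin{equation}\label{eq:key}
  \kappa_l e^2+\tfrac{\lambda}{2}\,r\ \le\ \lambda d+\tau_2e .
\end{equation}
Solving \eqref{eq:key} for each term on its left and inserting \eqref{eq:lip}, we get
\begin{align*}
  \kappa_l e^2\ &\le\ \tfrac34\lambda d+\tau_2e
     \ \le\ \big(\tfrac32\lambda\Psi+\tau_2\big)e,\\
  \tfrac{\lambda}{2}\,r\ &\le\ (2\lambda\Psi+\tau_2)e-\kappa_l e^2
     \ \le\ (2\lambda\Psi+\tau_2)^2/(4\kappa_l).
\end{align*}
These give the two bounds in \eqref{eq:bounds}. \qed

\section{Proof of Corollary \ref{cor:trace} and Corollary \ref{cor:ggm}
(Results for Matrices)}\label{app:cor}

For Corollary~\ref{cor:trace}, we use the inequality of \citet{Mir60}: for matrices $U,V$ of
the same size, with singular values in non-increasing order,
\[
  \|U-V\|_*\ \ge\ \sum_j|\sigma_j(U)-\sigma_j(V)| .
\]
We follow \citet{OMFH11} in using it to pass from vectors to matrices. Applied to
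$\Theta^*$ and $-U$, it gives
\[
  D(U)\ \le\ 2\sum_j\min\{\sigma_j(\Theta^*),\sigma_j(U)\}
  \ \le\ 2\sum_{j\le k}\sigma_j(U).
\]
Thus $d\le2r$ and $d\le2\sqrt k\,e$. These replace \eqref{eq:lip}, and the rest of
Appendix~\ref{app:main} is unchanged.

For Corollary~\ref{cor:ggm}, work in the space of symmetric matrices and replace
\eqref{eq:defect} by
\[
  D(U):=\offNorm{\Theta^*}+\|U\|_1-\offNorm{\Theta^*+U}.
\]
Let $\M$ consist of the matrices supported on the support of $\Theta^*$. This support
contains the diagonal and has at most $k+p$ entries, so $\Psi\le\sqrt{k+p}$. The function
$D$ is $2$-Lipschitz for $\|\cdot\|_1$ and vanishes on $\M^\perp$, which gives
\eqref{eq:lip}. The feasible set for $\Theta$ and the penalty are convex, and
$d-r=\offNorm{\Theta^*}-\offNorm{\widetilde\Theta}$. The rest of Appendix~\ref{app:main}
therefore applies. \qed

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

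Let $S=\{1,\dots,k\}$, and let $\M$ consist of the vectors supported on $S$. We first show
that every $u\in\reals^p$ with non-negative entries and
\begin{equation}\label{eq:realize}
  \kappa_l\|u\|_2^2+\tfrac\lambda2\|u\|_1\ \le\ 2\lambda\|u_S\|_1+\tau_2\|u\|_2
\end{equation}
is the error in some instance satisfying the hypotheses of Theorem~\ref{thm:main}.

Choose $\theta^*\in\M$ with $\theta^*_j<-u_j$ for $j\in S$. Put $\Ltheta:=\theta^*+u$, and
take $\rho$ large enough that both points are feasible. The vector $z$ with entries $-1$ on
$S$ and $+1$ elsewhere is a subgradient of $\|\cdot\|_1$ at $\Ltheta$. Set
$g:=\frac\lambda4\mathbf{1}-\kappa_l u-\lambda z$. Take $n=3$, $h=2$, $G=\{1,2\}$ and
$B=\{3\}$, and let each observation list the coefficients of a quadratic loss:
\begin{gather*}
  \Lossi(\theta;Z_1)=\kappa_l\|\theta-\theta^*\|_2^2
     -\tfrac\lambda2\langle\mathbf{1},\theta\rangle,\\
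  \Lossi(\theta;Z_2)=\Lossi(\theta;Z_1)+C,
  \qquad
  \Lossi(\theta;Z_3)=2\langle g,\theta\rangle .
\end{gather*}
For $C$ large enough, the second loss is the largest throughout the compact feasible ball.
The optimal weights are then always $\Lw=(1,0,1)$, so $w^*=(1,0,0)$. Since
$\nabla_\theta\Loss(\Ltheta,\Lw)=-\lambda z$ and $f(\Lw,\cdot)$ is convex,
$(\Ltheta,\Lw)$ is a global minimum of \eqref{eq:general}.

We have $\nabla_\theta\Loss(\theta,w^*)=\kappa_l(\theta-\theta^*)-\frac\lambda4\mathbf{1}$.
Hence (C-1) holds with $\tau_1=0$, and
$\|\nabla_\theta\Loss(\theta^*,w^*)\|_\infty=\lambda/4$. By \eqref{eq:realize}, the left
side of (C-2) satisfies
\[
  \langle g,u\rangle
  =2\lambda\|u_S\|_1-\kappa_l\|u\|_2^2-\tfrac{3\lambda}4\|u\|_1
  \ \ge\ -\tau_2\|u\|_2-\tfrac\lambda4\|u\|_1 .
\]
So (C-2) and \eqref{eq:lambda} hold with $\tau_3=\lambda/4$. It remains to choose $u$.

\emph{The first bound.} Let $s=(\frac32\lambda\sqrt k+\tau_2)/\kappa_l$, and take
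$u_j=s/\sqrt k$ on $S$ and $u_j=0$ elsewhere. Then \eqref{eq:realize} is an equality and
$\|u\|_2=s$.

\emph{The second bound.} Let $A=2\lambda\sqrt k+\tau_2$ and $s=A/(2\kappa_l)$, so that
$\sqrt k\,s\le A^2/(4\lambda\kappa_l)$. Fix any $r$ with
$\sqrt k\,s<r<A^2/(2\lambda\kappa_l)$. Take $u_j=s/\sqrt k$ on $S$ and
$u_j=(r-\sqrt k\,s)/(p-k)$ elsewhere. Then $\|u\|_1=r$, and $\|u\|_2\to s$ as $p\to\infty$.
The left side of \eqref{eq:realize} tends to $A^2/(4\kappa_l)+\lambda r/2$, which is
strictly below the limit $A^2/(2\kappa_l)$ of the right side. Thus \eqref{eq:realize} holds
for all large $p$. \qed

\medskip
The same construction justifies the remark on nested subspaces. In the example for the
first bound, take $p=k\ge2$, so that $\M^\perp=\{0\}$, and let $\M_0$ be the line spanned by
$\theta^*$. Let $\theta_1^*\to-\infty$ with the other entries fixed. The compatibility
constant of $\M_0$ tends to $1$, while the error stays equal to
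$(\frac32\lambda\sqrt k+\tau_2)/\kappa_l$. The first bound therefore fails if $\Psi$ is
computed on $\M_0$.

\end{document}
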